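# Transmit Beamforming Can Destabilize Approximate Best-Response Dynamics in Random Interference Games

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask whether narrow transmit beams help the $\varepsilon$-best-response dynamics of Bistritz and Leshem to converge. We consider $N$ random players in the plane with nearest-neighbor destinations, path-loss exponent $\alpha>2$, omnidirectional receivers, and power control to a common SNR $s\ge1$. Suppose that each player aims a beam of fixed angle less than $2\pi$ at its destination. The dynamics then pass from being trapped (from a random start) to converging (from every start) at
$$\Big(\sqrt{4\pi/\sqrt3}+o(1)\Big)\Lambda\sqrt{\ln N}$$
channels, whatever the angle. Here $\varepsilon\le1$, $\Lambda$ is explicit and of order $(s/\varepsilon)^{1/\alpha}$, and we let first $N$ and then $s/\varepsilon$ tend to infinity. With omnidirectional transmitters and small $\varepsilon$, the threshold has the smaller order $\min\{1/\varepsilon,(s/\varepsilon)^{1/(\alpha+1)}\}\sqrt{\ln N}$, because the game then has an approximate potential. Hence beamforming, which never lowers any rate in any strategy profile, can raise the number of channels needed for convergence by an arbitrarily large factor.

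## I. Introduction

A simple way to allocate spectrum without a controller is to let each link move to a quieter channel whenever this raises its rate noticeably. When channel gains are symmetric, such best-response (BR) dynamics decrease a weighted sum of the interferences and must stop (see [1] and the survey [2]). When transmitters and receivers occupy different points, the gains are asymmetric, and three links can already cycle forever [2, Example 2]. Nonconvergent runs have also been seen in simulated random networks [3].

Bistritz and Leshem [4] showed that approximate BR dynamics nevertheless converge in almost all geometric interference games, provided that the number of channels satisfies
$$K\gg N^{2/(\alpha+2)}(\ln N)^{\alpha/(\alpha+2)}.$$
Their model includes a transmit beam angle, and their bound on the drift of the sum-rate improves as the beam narrows. This is natural, since narrowing a beam only removes interference. But does beamforming actually reduce the number of channels that the dynamics need?

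We answer this question for the power-controlled model simulated in [4], with beams aimed at the destinations. When the SNR is large relative to the tolerance $\varepsilon$, beamforming increases that number. To show this we prove upper and lower bounds for both kinds of antenna. For small fixed $\varepsilon$ both thresholds have order $\sqrt{\ln N}$, but they depend differently on the SNR and on $\varepsilon$.

The order $\sqrt{\ln N}$ is known from a static problem. Kranakis et al. [5] and Devroye and Morin [6] proved it, up to constants, for the largest number of transmission discs covering a node of a random minimum spanning tree. Their lower bounds use exponentially shrinking chains of nodes, which are also worst cases for scheduling [7], and we borrow that idea. We need in addition to handle accumulated interference, to turn chains into traps for the dynamics, and to prove convergence as soon as such traps disappear. Our leading constant comes from a packing theorem of Fejes Tóth [8].

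For omnidirectional antennas we compare the game with a symmetric one, in the spirit of near-potential games [9]. The useful scale turns out to be the $\alpha$-th root of the signal-to-interference ratio. On that scale the comparison has error at most one, for every placement of the players. Beams destroy this property.

Section II describes the model, and Section III defines the dynamics and states the results. Sections IV and V prove the upper and lower bounds. Section VI treats convergence time, and Section VII concludes. Three longer proofs are in the appendices.

## II. Interference Games with Power Control

### A. Random Interference Game

The locations $x_1,\dots,x_N$ are independent and uniform in a compact convex planar region $\mathcal D$ of fixed shape and positive area. Fix an integer $k\ge1$. Each player $n$ independently draws its destination $d(n)$ uniformly from its $k$ nearest neighbors. (The simulations of [4] use $k=5$.) Its receiver is at $y_n=x_{d(n)}$, and its link length is $r_n=|x_n-y_n|$.

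Each player uses the power that gives it SNR $s\ge1$, so its power is proportional to $r_n^\alpha$. Receivers are omnidirectional.

**Definition 1 (Relative Gains).** The beam of player $m$ is the closed sector with apex $x_m$, angle $\theta\in(0,2\pi]$, and bisector through $y_m$. For $m\ne n$, the interference that $m$ causes to $n$, relative to the signal of $n$, is
$$w_{nm}=\left(\frac{r_m}{|x_m-y_n|}\right)^{\alpha}\mathbf 1\{y_n\text{ is in the beam of }m\}.$$
In particular $w_{n,d(n)}=\infty$: a node cannot cancel its own transmission.

In a profile $\mathbf a$, each player $n$ uses one channel $a_n\in\{1,\dots,K\}$.

**Definition 2 (Reuse Distance).** The interference of player $n$ is $I_n=\sum_{m\ne n:\,a_m=a_n}w_{nm}$, and its reuse distance is $D_n=I_n^{-1/\alpha}\in[0,\infty]$. Its utility is the rate $U(D_n)$, where
$$U(D)=\log_2\left(1+\frac1{s^{-1}+D^{-\alpha}}\right).$$

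The function $U$ increases from $0$ to $U(\infty)=\log_2(1+s)$, and
$$U'(D)=\frac{\alpha/\ln2}{D\,(1+D^\alpha/s)\,(1+s^{-1}+D^{-\alpha})},\qquad |(\ln U')'(D)|\le\frac{\alpha+1}{D}.\tag{1}$$

### B. System Model

The game is invariant under dilation, so we scale $\mathcal D$ to have area $N$. The parameters $\alpha>2$, $s$, $k$, $\theta$ and $\varepsilon\in(0,U(\infty))$ are fixed, while $K$ may depend on $N$. We write
$$L=\sqrt{\ln N}.$$
"With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. Unless stated otherwise, constants may depend on the fixed parameters and on the shape of $\mathcal D$. The open disc with center $x$ and radius $R$ is $B(x,R)$.

## III. Approximate Asynchronous BR Dynamics

We use the dynamics of [4], omitting the turns in which nobody moves.

**Definition 3 (Dynamics).** A player is *unsatisfied* if it can gain more than $\varepsilon$ by changing its channel. A profile with no unsatisfied player is an $\varepsilon$-pure Nash equilibrium ($\varepsilon$-PNE). At each step a schedule, which may depend on the past, selects an unsatisfied player. The channels that give this player a rate within $\varepsilon/2$ of its best rate are *permitted*, and it moves to a uniformly random permitted channel.

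**Definition 4 (Convergence and Trapping).** A game is *convergent* if the dynamics reach an $\varepsilon$-PNE almost surely, from every profile and under every schedule. A profile is *trapped* if no sequence of permitted moves leads from it to an $\varepsilon$-PNE. A *random profile* is uniform and independent of the game.

Two distances govern the dynamics. The first is the distance beyond which interference hardly affects the rate. The second is the distance beyond which a unit change of reuse distance hardly affects it. Define them by
$$U(\Lambda)=U(\infty)-\varepsilon/2,\qquad \Gamma_\delta=\sup\big(\{1\}\cup\{D\ge1:U'(D)\ge\delta\}\big).$$
For $\varepsilon,\delta\le1$, Definition 2 and (1) give
$$\Lambda=\left(\frac{s\,(1+s-2^{\varepsilon/2})}{(1+s)(2^{\varepsilon/2}-1)}\right)^{1/\alpha}\asymp\Big(\frac s\varepsilon\Big)^{1/\alpha},\qquad \Gamma_\delta\asymp\min\Big\{\frac1\delta,\Big(\frac s\delta\Big)^{1/(\alpha+1)}\Big\},\tag{2}$$
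with implied constants depending only on $\alpha$. Finally, put
$$c_1=\sqrt{4\pi/\sqrt3}\approx2.69,\qquad c_k=\sqrt{8k}\quad(k\ge2),\qquad F(D)=c_k\big(D+8\sqrt D\big).$$

**Theorem 1 (Main Result).**

1. Let $\theta\in(0,2\pi]$. If $K\ge F(\Lambda+1)L$, then w.h.p. the game is convergent. Moreover, the expected number of moves of each player is bounded by a constant, uniformly over initial profiles and schedules.
2. Let $\theta<2\pi$. There are constants $q_\theta,R_\theta$, depending only on $\theta$, with the following property. If $s>3R_\theta^\alpha(2^\varepsilon-1)$ and $q_\theta\le K\le(c_1\Lambda-11)L$, then w.h.p. a random profile is trapped.

**Theorem 2 (Omnidirectional Transmission).** Let $\theta=2\pi$.

1. If $\varepsilon\ge\alpha\log_23$, then the game is convergent for every $K$, every set of distinct locations, and every choice of destinations.
2. If $K\ge F(\Gamma_{\varepsilon/2}+2)L$, then w.h.p. the game is convergent.
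3. If $\varepsilon$ is small enough in terms of $\alpha$, and $5\le K\le(c_1\Gamma_{6\varepsilon/5}-14)L$, then w.h.p. a random profile is trapped.

The proofs occupy Sections IV and V. For $k=1$, the ratio of the two bounds in Theorem 1 tends to one as $\Lambda\to\infty$, and neither bound involves the beam angle. For larger $k$ they match up to a constant factor. By (2), so do the bounds in Theorem 2 when $\varepsilon$ is small.

To compare the antennas, fix $\theta<2\pi$, let $\varepsilon\le1$, and let $s/\varepsilon$ be large. Throughout the range
$$F(\Gamma_{\varepsilon/2}+2)\le K/L\le c_1\Lambda-11,$$
w.h.p. the omnidirectional network converges from every profile, while the same network with beams is trapped from a random one. By (2), the ratio of the endpoints is at least of order $(s/\varepsilon)^{1/(\alpha(\alpha+1))}$. For $\varepsilon\ge\alpha\log_23$ and large $s$ the contrast is stronger: the omnidirectional network converges with any number of channels, while beams need order $\sqrt{\ln N}$.

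## IV. Convergence above the Thresholds

We first show that every player always has many good channels. We use the following theorem of Fejes Tóth [8], which is also the limiting case $\mu\to0$ of [10, Theorem 1]:

*If none of finitely many open discs contains the center of another, then the sum of their areas is at most $2\pi/\sqrt3$ times the area of their union.*

**Lemma 1.** Let $S$ be a set of players, and let $0<\rho_m\le r_m$ for $m\in S$. Then
$$\sum_{m\in S}\rho_m^2\le\frac{c_k^2}{2\pi}\,\operatorname{area}\bigcup_{m\in S}B(x_m,\rho_m).\tag{3}$$
Consequently, for every point $y$ and all $0<\rho\le R$,
$$\#\{m:r_m\ge\rho,\ |x_m-y|\le R\}=O\big((R/\rho)^2\big),\tag{4}$$
$$\sum_{m:\ r_m\le\rho,\ |x_m-y|\ge R}\left(\frac{r_m}{|x_m-y|}\right)^\alpha=O\big((\rho/R)^{\alpha-2}\big).\tag{5}$$

*Proof:* For $k=1$, (3) is the theorem just quoted. For general $k$, no point lies in $k+1$ of the discs $B(x_m,r_m/2)$. Otherwise the player with the largest of these discs would have $k$ players strictly closer than its destination. Comparing areas gives (3) with constant $4k/\pi=c_k^2/(2\pi)$.

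For (4), take $\rho_m=\rho$. For (5), consider the terms with $2^jR\le|x_m-y|<2^{j+1}R$. They satisfy $\sum r_m^2=O(4^jR^2)$ by (3), so they contribute $O((\rho/2^jR)^{\alpha-2})$. Now sum over $j\ge0$. ∎

**Lemma 2.** For each fixed $\beta>0$, w.h.p. the following hold for all $i$.

1. $N^{-1/2}L^{-1}\le r_i\le CL$, for a constant $C$.
2. $\sum_{m\ne i}\ln^+(1/|x_m-x_i|)\le L^2/2+O(L)$.
3. At most $2L/\beta$ players in $B(x_i,3L^2)$ have links of length at most $e^{-\beta L}$.

*Proof:* See Appendix A. ∎

By part 1 and (5), w.h.p. distant players are negligible, uniformly in $y$:
$$\sum_{m:\ |x_m-y|\ge L^2/2}\left(\frac{r_m}{|x_m-y|}\right)^\alpha=o(1).\tag{6}$$

For a fixed $D\ge1$, define $b_{nn}=0$ and
$$b_{nm}=\min\left\{1,\left(\frac{Dr_m}{|x_m-y_n|}\right)^\alpha\right\}\quad(m\ne n).$$
This is a version of the affectance used in link scheduling (see [11]). For every beam angle, $b_{nm}\ge\min\{1,D^\alpha w_{nm}\}$.

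**Lemma 3.** W.h.p., $\sum_mb_{nm}\le(F(D)-1)L$ for all $n$. Hence, if $K\ge F(D)L$, then in every profile each player has at least $L$ channels that offer it a reuse distance greater than $D$.

*Proof:* Put $h=D^{-1/2}\le1$ and $\mu=c_k^2D^2(1+14h)$. Consider the transmitters in a shell $R\le|x-y_n|<Re^h$, and set $\rho_m=\min\{r_m,|x_m-y_n|/D\}$. Since $\alpha>2$, we have $b_{nm}\le D^2\rho_m^2/R^2$. The discs $B(x_m,\rho_m)$ lie in the annulus with radii $R(1-h^2)$ and $Re^h(1+h^2)$. By (3), the shell contributes at most
$$\tfrac12c_k^2D^2\big(e^{2h}(1+h^2)^2-(1-h^2)^2\big)\le\tfrac12c_k^2D^2(2h+28h^2)=\mu h.$$
Together with (6), this shows that the transmitters at distance at least $1$ contribute $O(\ln L)$. The player $d(n)$ contributes $1$.

For the remaining transmitters put $t_m=\ln(1/|x_m-y_n|)>0$, and let $T=L/\sqrt\mu$. By the shell bound and part 2 of Lemma 2, their contribution is at most
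$$\sum_mb_{nm}\Big(1-\frac{t_m}T\Big)^++\frac1T\sum_mt_m\le\mu\Big(\frac T2+h\Big)+\frac{L^2/2+O(L)}T=\sqrt\mu\,L+O(1).$$
Since $\sqrt\mu\le c_k(D+7\sqrt D)<F(D)-2$, the first claim follows.

A channel that offers reuse distance at most $D$ contributes at least $1$ to $\sum_mb_{nm}$. This gives the second claim. ∎

Good channels do not by themselves imply convergence, since a player that takes one may displace other players. The next lemma bounds this feedback. Although the row sums of $(b_{nm})$ can have order $L$, its spectral radius is much smaller, because interference passes mostly from longer links to shorter ones.

**Lemma 4.** For every $\gamma>0$ there is a constant $V$ such that w.h.p. there are weights $v_n\in[1,V]$ with
$$\sum_mb_{nm}v_m\le\gamma Lv_n\quad\text{for all }n.$$

*Proof:* See Appendix B. ∎

*Proof of Theorem 1, part 1:* Take $D=\Lambda+1$. The channels supplied by Lemma 3 have rate above $U(\infty)-\varepsilon/2$, so all of them are permitted. A moving player therefore lands on any given channel with conditional probability at most $1/L$.

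Just after a move, the mover's rate is at least $U(D)-\varepsilon/2$. Just before its next move, its rate is below the strictly smaller positive constant $U(\infty)-\varepsilon$. In between, its interference must have grown by a positive constant. Since $b_{nm}\ge\min\{1,w_{nm}\}$, there is a constant $\tau>0$ such that the players $m$ who join the channel of $n$ between two consecutive moves of $n$ satisfy $\sum b_{nm}\ge\tau$.

Let $E_n$ be the expected number of moves of $n$ in the first $t$ steps. The last two paragraphs give
$$\tau(E_n-1)\le\frac1L\sum_mb_{nm}E_m.$$
Apply Lemma 4 with $\gamma=\tau/2$, and put $Z=\max_nE_n/v_n$. Then $Z\le1+Z/2$, so $E_n\le2V$. Letting $t\to\infty$ shows that the total number of moves has finite expectation, and hence is finite almost surely. ∎

Lemma 3 also shows that, when $K\ge F(D)L$, every rate in every $\varepsilon$-PNE exceeds $U(D)-\varepsilon$. In this model, therefore, both the convergence and the rate guarantee of [4, Theorem 1] hold whenever $K/\sqrt{\ln N}\to\infty$.

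Omnidirectional networks need fewer channels for a different reason. Put $\sigma_{nm}=\max\{|y_n-y_m|,\min(r_n,r_m)\}$ and
$$\Phi(\mathbf a)=\sum_{n<m:\ a_n=a_m}\left(\frac{r_nr_m}{\sigma_{nm}}\right)^\alpha.$$

**Lemma 5.** Let $\theta=2\pi$, with arbitrary distinct locations and arbitrary destinations. If a move of player $n$ raises its reuse distance from $D$ to $D'>D+2$, then $\Phi$ decreases by at least
$$r_n^\alpha\big((D+1)^{-\alpha}-(D'-1)^{-\alpha}\big)>0.$$

*Proof:* For a nonnegative vector $z$, let $f(z)=(\sum_mz_m^{-\alpha})^{-1/\alpha}$. This function is monotone, homogeneous of degree one, and at most $\min_mz_m$.

We claim that $f(z')\le f(z)+1$ whenever $z'_m\le z_m+1$ for all $m$. If $f(z)>0$, this follows from $z'\le(1+1/f(z))z$. If $f(z)=0$, then some $z'_m$ is at most $1$, and the claim again holds.

The triangle inequality gives $\big|\sigma_{nm}-|x_m-y_n|\big|\le r_m$. Apply the claim in both directions to the vectors $(|x_m-y_n|/r_m)$ and $(\sigma_{nm}/r_m)$, indexed by the other players on the channel of $n$. The first has $f$-value $D_n$, so the $f$-value $\tilde D_n$ of the second satisfies
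$$D_n-1\le\tilde D_n\le D_n+1.$$
Both values are infinite if $n$ is alone on its channel. The terms of $\Phi$ that involve $n$ sum to $r_n^\alpha\tilde D_n^{-\alpha}$, and the lemma follows. ∎

*Proof of Theorem 2, parts 1 and 2:* Suppose that an unsatisfied player makes an exact best response, from reuse distance $D$ to $D'$. It gains more than $\varepsilon$. We show that $D'>D+2$.

In part 1, (1) shows that $U'$ is at most the derivative of $\log_2(1+D^\alpha)$. Hence, by Minkowski's inequality,
$$U(D+2)-U(D)\le\log_2\frac{1+(D+2)^\alpha}{1+D^\alpha}\le\alpha\log_23\le\varepsilon.$$
In part 2, Lemma 3 gives $D'>\Gamma_{\varepsilon/2}+2$. If $D\ge D'-2$, then $U'<\varepsilon/2$ on $[D,D']$, and the gain is at most $\varepsilon$.

Thus in both cases every exact best response of an unsatisfied player lowers $\Phi$. There cannot be $K^N$ such moves in succession. Each move is an exact best response with conditional probability at least $1/K$, so the dynamics stop almost surely. ∎

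## V. Trapping below the Thresholds

The lower bounds start from a small game that has no equilibrium with $q$ channels. We surround it with players who never move and who block the other $K-q$ channels.

**Definition 5 (Core).** Let $q\ge2$. A $(q,D)$-*core* is a finite set of players, each transmitting to its unique nearest neighbor in the set, such that in every profile of their own game with $q$ channels:

- (i) every player has a channel that offers a rate greater than $U(D)+\varepsilon/2$;
- (ii) some player is unsatisfied.

If $\theta<2\pi$, we also require that no receiver lie on a boundary ray of a beam, except at its apex.

These conditions amount to finitely many strict inequalities. They survive dilation, small displacements of the players, and a small additional interference on each channel.

**Lemma 6.** Fix a $(q,D)$-core. If $q\le K\le(c_1D-8)L$, then w.h.p. a random profile is trapped.

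*Proof:* See Appendix C. ∎

*Proof of Theorem 1, part 2:* We construct a $(q_\theta,\Lambda-1)$-core. First choose positive integers $\nu<p$ with
$$\frac{\nu\pi}p\le\theta\le\pi+\frac{\nu\pi}p,\qquad p>(\nu+3)\Big\lfloor\frac p{\nu+1}\Big\rfloor.\tag{7}$$
For $\theta\le\pi$, take $j=\lceil2\pi/\theta\rceil$, $\nu=3(j-1)$ and $p=j(\nu+1)-1$. For $\theta>\pi$, take $p\ge\max\{7,4\pi/(2\pi-\theta)\}$ and $\nu=p-4$. Set $q_\theta=\nu+3$.

Let $z_1,\dots,z_p$ be the vertices of a regular polygon. Seen from $z_i$, the other vertices lie at angles $\pi/p,\dots,(p-1)\pi/p$ from the forward tangent of the circumcircle. By (7), the sector of angles
$$\big[(\nu+\tfrac12)\pi/p-\theta,\ (\nu+\tfrac12)\pi/p\big]$$
contains exactly the next $\nu$ vertices, all in its interior. Let $e_i$ be its unit bisector. After a slight rotation, the boundary rays of neither this sector nor its opposite pass through another vertex.

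Place a *loud* player at $z_i$ and two *quiet* players at $z_i+e_i$ and $z_i+(1+\zeta)e_i$, where $0<\zeta<1$. We call these three players site $i$. Make the polygon large, depending only on $\theta$. Then the loud player transmits to $z_i+e_i$, and the quiet players transmit to each other. Among the other sites, the loud beam covers exactly the next $\nu$. The condition on boundary rays also holds. Let $R_\theta\ge1$ bound the diameter of the configuration for all $\zeta$.

For any player, at most $\nu+2$ others cause interference greater than $\zeta^\alpha$: its two site-mates and $\nu$ loud players. It therefore always has a channel with interference at most $2p\zeta^\alpha$. As $\zeta\to0$, its best rate tends to $U(\infty)>U(\Lambda-1)+\varepsilon/2$. This gives (i).

By (7), in every profile two loud players at cyclic distance at most $\nu$ share a channel. One of them has reuse distance at most $R_\theta$. By hypothesis,
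$$U(\infty)-U(R_\theta)=\log_2\Big(1+\frac{sR_\theta^{-\alpha}}{1+s^{-1}+R_\theta^{-\alpha}}\Big)\ge\log_2\Big(1+\frac s{3R_\theta^\alpha}\Big)>\varepsilon.$$
So (ii) holds for small $\zeta$. Lemma 6 completes the proof, since $c_1(\Lambda-1)-8>c_1\Lambda-11$. ∎

The omnidirectional core is a nearest-neighbor version of the three-link cycle in [2, Example 2].

*Proof of Theorem 2, part 3:* Put $D=\Gamma_{6\varepsilon/5}$. By (2), $D\to\infty$ as $\varepsilon\to0$, uniformly in $s\ge1$. By (1),
$$U'=\tfrac65\varepsilon\,\big(1+O(1/D)\big)\quad\text{on }[D-3,D+3],\tag{8}$$
with an implied constant depending only on $\alpha$. We construct a $(5,D-2)$-core.

Take an equilateral triangle of side $D$, with vertices $z_j$ indexed modulo $3$. Site $j$ consists of two players at $z_j\pm e_j/2$, where $e_j$ is a unit vector perpendicular to $z_{j-1}-z_j$. They transmit to each other. All distances between players at different sites lie in $[D-1,D+1]$.

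Call the player of site $j$ nearer to $z_{j+1}$ its *front*, and the other its *back*. Their distances to either player of site $j+1$ are, respectively,
$$D_-=D-\tfrac{\sqrt3}4+O(1/D),\qquad D_+=D+\tfrac{\sqrt3}4+O(1/D).$$

Each player sees five others on five channels. It therefore has either a channel with no other player, or one whose only other player is at another site. Its best rate is at least $U(D-1)>U(D-2)+\varepsilon/2$, which gives (i).

For (ii), note that some channel is shared, and that its users have reuse distance at most $D+1$. If another channel is empty, they are unsatisfied by (8). Otherwise exactly two players share a channel, and the remaining four are alone. If the two belong to one site, they have rate zero and are unsatisfied. So suppose that they are $n$ at site $j$ and $m$ at site $j+1$.

- If $n$ is the front, then $m$ has reuse distance $D_-$. It obtains $D_+$ by joining the back of site $j$.
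- If $n$ is the back, then its receiver is the front, so $n$ has reuse distance $D_-$. It obtains $D_+$ by joining the back of site $j-1$.

By (8), the gain in either case is $\frac{3\sqrt3}5\varepsilon\,(1+O(1/D))>\varepsilon$. This proves (ii), and Lemma 6 applies because $c_1(D-2)-8>c_1D-14$. ∎

## VI. Convergence Time

Under part 1 of Theorem 1, the expected total number of moves is $O(N)$. The proof of Theorem 2 gives no useful bound on the time. With a constant factor more channels, however, every permitted move lowers $\Phi$, and randomization becomes unnecessary.

**Proposition 1.** Let $\theta=2\pi$, let $\varepsilon$ be small enough in terms of $\alpha$, and let $K\ge F(\Gamma_{\varepsilon/6}+7)L$. Then w.h.p. every sequence of permitted moves has length $O(N^{2+\alpha/2}\ln^\alpha N)$.

*Proof:* Write $\Gamma=\Gamma_{\varepsilon/6}$. As in (8), $U'>\varepsilon/8$ on $[\Gamma,\Gamma+7]$, so $U(\Gamma+7)-U(\Gamma+3)>\varepsilon/2$. By Lemma 3, every permitted move therefore ends at a reuse distance $D'>\Gamma+3$. The move gains more than $\varepsilon/2$, while $U'<\varepsilon/6$ beyond $\Gamma$. Hence it starts from some $D<D'-3$.

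Also $U(D)<U(\infty)-\varepsilon$, so $D$ is bounded by a constant. By Lemma 5, each move lowers $\Phi$ by at least a constant times $\min_nr_n^\alpha$. Since $0\le\Phi\le N^2\max_nr_n^\alpha$, part 1 of Lemma 2 gives the bound. ∎

## VII. Conclusion

Under power control, omnidirectional interference is close to symmetric, and the dynamics can converge while some players still suffer substantial interference. With transmit beams and a large ratio $s/\varepsilon$, convergence requires enough channels for every receiver to have a nearly clean one at all times. For nearest-neighbor links that number does not depend, to leading order, on the beam angle, because in the extremal clusters the blocking beams all point at one place.

The lower bounds concern the dynamics, and we have not determined when an $\varepsilon$-PNE exists. The traps are rare local configurations, so the results are asymptotic and do not predict the thresholds of small networks. The leading constant for omnidirectional antennas and the effect of receive beamforming remain open.

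## Appendix A: Proof of Lemma 2

*Part 1.* By convexity, a disc of radius $CL$ centered in $\mathcal D$ meets $\mathcal D$ in area at least a constant times $C^2\ln N$. For large $C$, the Chernoff bound shows that $B(x_i,CL)$ contains fewer than $k$ other players with probability $o(1/N)$. For the lower bound, the expected number of pairs at distance below $N^{-1/2}L^{-1}$ is $O(L^{-2})$.

*Part 2.* Let $X$ be the sum in question, and put $\lambda=2-1/L$. Conditionally on $x_i$,
$$\mathbb E\,e^{\lambda X}\le\Big(1+\frac1N\int_{|z|<1}|z|^{-\lambda}\,dz\Big)^N\le e^{2\pi L}.$$
Thus $\Pr(\lambda X\ge L^2+7L)=o(1/N)$. Take a union bound over $i$.

*Part 3.* Put $\rho=e^{-\beta L}$ and $Q=B(x_i,4L^2)$. By the Chernoff bound, $Q$ contains at most $L^5$ players, except with probability $o(1/N)$.

Reveal $x_i$ first and then the other locations one at a time. Call a point *late* if it falls within $2\rho$ of an earlier point that is among the first $L^5$ revealed in $Q$. Each point is late with conditional probability at most $4\pi\rho^2L^5/N$. So the probability of at least $L/\beta$ late points is at most
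$$(4\pi\rho^2L^5)^{\lceil L/\beta\rceil}\le e^{-2L^2+O(L\ln L)}=o(1/N).$$

Outside these two exceptional events, the points of $Q$ that are not late are more than $2\rho$ apart. Consider the players counted in part 3 that are not late. Their destinations lie in $Q$, and must therefore be late and pairwise distinct. The total count is thus at most twice the number of late points. A union bound over $i$ finishes the proof. ∎

## Appendix B: Proof of Lemma 4

We begin with two deterministic estimates:
$$\sum_{m:\ \rho\le r_m\le2\rho}b_{nm}=O(1)\ \text{ for all }n,\rho,\qquad\sum_{n:\ r_n\ge r_m}b_{nm}=O(1)\ \text{ for all }m.\tag{9}$$
The second is an analogue of the sparsity lemma of Halldórsson and Mitra for spanning trees [11, Lemma 4].

For the first, (4) shows that $O(4^j)$ of the transmitters lie within $2^j\rho$ of $y_n$. Those beyond $2^{j-1}\rho$ have $b_{nm}=O(2^{-j\alpha})$. The resulting series converges because $\alpha>2$.

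The second follows by the same summation once we show that, for $R\ge r_m$, only $O((R/r_m)^2)$ players have both $r_n\ge r_m$ and $|y_n-x_m|\le R$. Those with $|x_n-x_m|\le4R$ are covered by (4). Divide the others among twelve sectors of $30^\circ$ at $x_m$. Within one sector, let $n$ be the player farthest from $x_m$, at distance $a$. Any other player $n'$ there, at distance $a'>4R$, satisfies
$$|x_n-x_{n'}|\le a-a'+2a'\sin15^\circ<a-R\le r_n.$$
Hence each sector contains at most $k$ of these players. This proves (9).

Now fix a large integer $J$, put $\beta=J^{-1/2}$, and give player $n$ the class
$$j(n)=\min\Big\{J,\Big\lfloor\frac{\ln^+(1/r_n)}{\beta L}\Big\rfloor\Big\}.$$
We apply Lemma 2 with both $\beta$ and $1/\beta$. The link lengths in a class below $J$ span $O(\beta L+\ln L)$ dyadic intervals. Links in class $J$ have length at most $e^{-L/\beta}$, so at most $2\beta L$ of their transmitters lie within $3L^2$ of any receiver. By (9) and (6), for large $N$ each class contributes at most $C\beta L$ to each row sum of $(b_{nm})$, with $C$ independent of $J$.

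Call $n$ *exceptional* if $\sum_{m:\,j(m)>j(n)}b_{nm}>\sqrt L$. We claim that exceptional players contribute $o(L)$ to each row sum. Let $y$ be the receiver of that row, and let $S$ be the set of players of positive class in $B(y,3L^2)$. Then $|S|\le2L/\beta$. By (6), each exceptional player $n$ with $x_n\in B(y,L^2)$ satisfies
$$\sum_{m\in S:\ r_m\le r_n}b_{nm}\ge\sqrt L/2.$$
By the second estimate in (9), these sums add up to $O(|S|)$. There are therefore $O(\sqrt L/\beta)$ such players. Players outside $B(y,L^2)$ contribute $o(1)$ by (6), which proves the claim.

Set $v_n=2^J$ if $n$ is exceptional, and $v_n=2^{j(n)}$ otherwise. We split $\sum_mb_{nm}v_m$ into three parts.

- Exceptional players $m$ contribute $o(L)$.
- Other players with $v_m\le v_n$ contribute at most $2C\beta Lv_n$, by a geometric sum over the classes.
- Other players with $v_m>v_n$ exist only if $n$ is not exceptional. They then contribute at most $2^J\sqrt L$.

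Choosing $J$ so that $2C\beta<\gamma$ proves the lemma with $V=2^J$. ∎

## Appendix C: Proof of Lemma 6

We may assume $c_1D>8$, so that $D>2$. Let $M$ be the largest even integer not exceeding $c_1^2(D-2)$, and put $h=c_1^2/M$. Then $M\ge6$, and
$$\frac1{1-e^{-h}}\le1+\frac1h\le D-1,\qquad K\le\Big(\frac M{c_1}-1\Big)L.\tag{10}$$

*Step 1: A lattice whose links point at the origin.* Identify the plane with $\mathbb C$. The hexagonal lattice $\mathcal H=h\mathbb Z+he^{i\pi/3}\mathbb Z$ contains $i\sqrt3h=4\pi i/M$, and hence contains $2\pi i$. Its image $G=\exp\mathcal H$, a pattern familiar from Doyle's spiral circle packings, is a multiplicative group. It consists of $M$ rays, each carrying a geometric progression of ratio $e^h$.

The unique nearest neighbor of $z\in G$ is $e^{-h}z$. It suffices to check this at $z=1$. If $1-u\in G$ and $0<|u|\le1-e^{-h}$, then the principal logarithm of $1-u$ is a nonzero element of $\mathcal H$. Therefore
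$$h\le|\operatorname{Log}(1-u)|\le-\ln(1-|u|)\le h.$$
Equality in the power series estimate forces $u=1-e^{-h}$.

*Step 2: The trap.* For a small $\xi>0$, place the following players.

- Put a dilated copy of the core inside $B(0,\xi)$.
- For each of the $M$ points $z\in G$ with $1\le|z|<e^h$, put a pair of *terminals* at $z$ and $z+\xi$.
- Put *blockers* at the $K-q$ points of $G\cap\{|z|\ge e^h\}$ of smallest modulus, breaking ties arbitrarily.

Allow a blocker at $z$ to be displaced by up to $\xi'|z|$, and every other player by up to $\xi'$, where $\xi'$ is much smaller than $\xi$. Let every player transmit to its nearest neighbor. For small enough $\xi$, and then $\xi'$, the following hold.

- (a) Core players keep their destinations, and the inequalities of Definition 5 hold with a margin independent of $\xi$. Terminals transmit within their pairs. The blocker at $z$ transmits to the blocker, or to one of the terminals, placed at $e^{-h}z$.
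- (b) Every blocker covers the core with its beam. By (10), it alone reduces the reuse distance there below $D$. A blocker that transmits to a terminal reduces the reuse distance below $2$ at both points of that pair.
- (c) The core, and each terminal pair, causes total interference $O(\xi^\alpha)$ at the location of any other player of the trap.

The constants $\xi$ and $\xi'$ can be chosen independently of $K$. Indeed, after division by $z$, the configuration around a blocker at $z$ is a uniformly small perturbation of a subset of the fixed set $G\cup\{0\}$.

Call $q$ of the channels *open*, and give each blocker one of the other channels as its own. Consider the profiles in which

1. every blocker uses its own channel;
2. every core player uses an open channel;
3. no terminal uses the channel of a blocker that transmits to its pair.

Assume that all players outside the trap together cause sufficiently small interference at its points. We claim that permitted moves preserve conditions 1–3.

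By (c), a blocker has a rate above $U(\infty)-\varepsilon$, so it does not move. A core player has an open channel with rate above $U(D)+\varepsilon/2$, by (i), (a) and (c). By (b), no blocker's channel is then permitted to it. A terminal has an open channel that its partner does not use. Its rate there is close to $U(\infty)$, which exceeds $U(D)+\varepsilon/2$ by (i). By (b), the channel excluded in condition 3 is not permitted to it.

This proves the claim. By (ii), (a) and (c), some core player is unsatisfied in each of these profiles. All of them are therefore trapped.

*Step 3: The trap occurs.* Replace the $N$ locations by a Poisson process of unit intensity in $\mathcal D$. Mark each point independently with the rank of its destination and with its initial channel. The region contains $N^{1-o(1)}$ disjoint discs of radius $L^2$. Taking the center of such a disc as the origin, consider two independent events.

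- $\mathcal A$: The disc $B(0,\sqrt L)$ contains exactly the players of the trap, shrunk by $e^{-t}$ with $t=hK/M+2h+1$, one in each allowed displacement disc. All of them have destination rank one. The blockers start on their own channels, and the others start on open channels.
- $\mathcal B$: In a fixed grid of side $L^{1/4}$, every square contained in the annulus $\sqrt L\le|z|\le L^2$ holds more than $k$ points.

The shrunken trap lies in the unit disc. A union bound gives $\Pr(\mathcal B)\to1$.

Order the blockers by modulus. Before shrinking, the $j$-th has $\ln|z|=hj/M+O(1)$. After shrinking, its allowed disc has area $\exp(-2h(K-j)/M+O(1))$. The $O(1)$ other allowed discs have area $e^{-O(K)}$ each. The absence of further points contributes the factor $e^{-\pi L}$, and the marks contribute $e^{-O(K\ln K)}$. Since $h/M=(c_1/M)^2$, (10) gives
$$\Pr(\mathcal A)\ge\exp\Big(-\frac hMK^2-O(L\ln L)\Big)\ge N^{-(1-c_1/M)^2-o(1)}.$$

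The discs are independent. The probability that none of them satisfies $\mathcal A\cap\mathcal B$ is thus at most $\exp(-N^\eta)$, for some $\eta>0$ and all large $N$. Conditioning on exactly $N$ points multiplies this bound by $O(\sqrt N)$. Hence such a disc exists w.h.p. in the original model.

It remains to bound the interference from outside the trap. By $\mathcal B$, every player in the annulus has a link of length $O(L^{1/4})$. By (5), these players cause interference $O(L^{-(\alpha-2)/4})$ in the unit disc. The players beyond the annulus cause $o(1)$ by (6). Step 2 now shows that the initial profile is trapped. ∎
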